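# Rigidity and hardness of unique lifting in MIQCPs

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask which maximal quadratic-free sets have *unique lifting*, so that all integer variables can receive their best cut coefficients at once. For the constraint $\|x\|^2+1\le\|y\|^2$ we give the complete answer in every dimension. Up to symmetry, the full-dimensional examples are asymptotic cones, for which nothing is gained, and a single one-parameter family. For every other full-dimensional maximal set, every lifting misses the best coefficients by an unbounded amount. The two other non-homogeneous types of indefinite constraint behave differently. For a bilinear quadratic part we construct infinite-dimensional families on which monoidal strengthening is optimal, and we prove that recognizing unique lifting is coNP-hard when the dimension is part of the input. We also show that, for a closed set $S$ satisfying two conditions at infinity, unique lifting can only come from monoidal strengthening of a translated cone.

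**Keywords** MIQCP · unique lifting · monoidal strengthening · quadratic-free sets.

## 1 Introduction

Cutting planes for mixed-integer quadratically constrained programs (MIQCPs) can be derived from one violated constraint and a simplex tableau. Together, these give a relation

$$f+\sum_i r^is_i\in S,\qquad s\ge0,\qquad s_i\in\mathbb Z\ \text{ for } i\in I,\tag{1.1}$$

where $S\subseteq\mathbb R^p$ is nonempty and closed and $f\notin S$ is the vertex to be separated. Let $C$ be an $S$-free set, that is, a closed convex set whose interior misses $S$, and assume $f\in\operatorname{int}C$. There is a smallest sublinear function $\phi$ with $C=\{z:\phi(z-f)\le1\}$ [7,12]. It yields the *intersection cut* $\sum_i\phi(r^i)s_i\ge1$ [21,2].

Integrality allows smaller coefficients. A *lifting* of $\phi$ is a function $\pi':\mathbb R^p\to\mathbb R$ such that

$$\sum_{i\notin I}\phi(r^i)s_i+\sum_{i\in I}\pi'(r^i)s_i\ge1$$

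is valid for (1.1), for every choice of the rays and of $I$. Every lifting is bounded below by the *lifting function*

$$\pi(r)=\sup\left\{\frac{1-\phi(s)}{\sigma}: f+s+\sigma r\in S,\ \sigma\in\mathbb Z_{\ge1}\right\}.$$

If $\pi$ is itself a lifting, we say that $C$ has *unique lifting*. At the opposite extreme, we say that $C$ has *infinite gap* if $\sup_r(\pi'(r)-\pi(r))=\infty$ for every lifting $\pi'$.

When $S$ is a lattice, unique lifting is equivalent to a covering property [5], and the sets that have it have been studied in depth [6,1,9]. Much less is known for quadratics. Let $q(x,y)=\|x\|^2-\|y\|^2$ on $\mathbb R^{n+m}$, with $n,m\ge1$. After an affine change of variables, and after dropping the variables that do not appear, an inequality with indefinite quadratic part defines one of

$$S^h=\{q\le0\},\qquad S^+=\{q+1\le0\},\qquad S^-=\{q-1\le0\},\qquad S^e=\{(z,w):q(z)\le w\}.$$

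Muñoz and Serrano [19] constructed maximal free sets for all of these, and the resulting cuts were implemented in [10]. Chmiela, Muñoz and Serrano [11] showed that monoidal strengthening gains nothing for $S^h$. They also proved that, for $S^+$, it gives unique lifting for the sets

$$\{(x,y):\|y\|\le\alpha x_1+\sqrt{1-\alpha^2}\},\qquad 0<\alpha<1.$$

Since then, Muñoz, Paat and Serrano [17,18] have described *all* full-dimensional maximal quadratic-free sets by means of non-expansive maps. In this work we ask which members of this much larger family have unique lifting.

**Contributions** We prove the following: (1) for $S^+$, a full-dimensional maximal free set has unique lifting exactly when it is a maximal $S^h$-free cone or, up to symmetry, one of the sets of [11] or of their two limits, and otherwise it has infinite gap (Theorem 4.1); (2) for $S^e$ and $S^-$ with a bilinear quadratic part, there are infinite-dimensional families of maximal free cones for which monoidal strengthening gives unique lifting (Theorem 5.1); (3) for each of these two types, recognizing unique lifting is coNP-hard, whereas for $S^+$ it is a rank condition (Theorem 5.2); and (4) for an arbitrary closed $S$ satisfying the conditions at infinity (3.1), every $S$-free set that is not a translated cone has infinite gap (Theorem 3.1).

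We do not list all sets with unique lifting for $S^e$ and $S^-$. The hardness result concerns growing dimension, so it leaves open a classification in small dimension.

## 2 Unique lifting and free translates

### 2.1 Liftings as monoids

A *monoid* is a set that contains the origin and is closed under addition. Monoidal strengthening [3] takes a monoid $M$ such that $C-u$ is $S$-free for all $u\in M$, and produces the lifting

$$\psi_M(r)=\inf_{u\in M}\phi(r+u).$$

Its connection with lifting is due to Dey and Wolsey [14]. Other liftings exist in general; see [4,8].

To treat all liftings at once we add a coordinate and translate a cone, an idea from [13,8]. Define

$$K=\{(z,t)\in\mathbb R^{p+1}:\phi(z-tf)\le t\},$$

$$E=\{v:(v+\operatorname{int}K)\cap(S\times\{1\})=\emptyset\},\qquad \Pi=\{v:\sigma v\in E\ \ \forall\sigma\in\mathbb Z_{\ge1}\}.$$

The closed convex cone $K$ has slice $C$ at $t=1$ and slice $\operatorname{rec}C$ at $t=0$, and $(f,1)\in\operatorname{int}K$. The set $E$ is closed. Both $E$ and $\Pi$ contain $K$ and are stable under adding elements of $K$.

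Call an inequality $a^\mathsf Tz\le b$ *tight* if $a\neq0$ and $b=\sup_{z\in C}a^\mathsf Tz$. The following is a standard consequence of [7,12].

**Lemma 2.1** *If $C$ is described by tight inequalities $a_i^\mathsf Tz\le b_i$, then $K=\{(z,t):a_i^\mathsf Tz\le b_it\ \forall i\}$.*

*Proof* Put $\tilde a_i=a_i/(b_i-a_i^\mathsf Tf)$. The function $\sup_i\tilde a_i^\mathsf Tr$ represents $C-f$, so it is at least $\phi$. The polar of $C-f$ is $\operatorname{conv}(\{0\}\cup\partial\phi(0))$ and $\tilde a_i$ has supremum one on $C-f$, so $\tilde a_i\in\partial\phi(0)$. Hence $\phi(r)=\sup_i\tilde a_i^\mathsf Tr$, which gives the claim. □

**Lemma 2.2** *We have $\pi(r)\le\tau$ if and only if $(r+\tau f,\tau)\in\Pi$. The set $C$ has unique lifting if and only if $\Pi$ is a monoid.*

*Proof* The condition $\sigma(r+\tau f,\tau)\in E$ says that $\phi(z-f-\sigma r)\ge1-\sigma\tau$ for all $z\in S$. This proves the first claim. It also shows that $\Pi$ is a monoid exactly when $\pi$ is subadditive.

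If $\pi$ is subadditive, we can aggregate the integer rays of (1.1) into one, so $\pi$ is a lifting. Conversely, if $\pi$ is a lifting and $f+s+\sigma r^1+\sigma r^2\in S$, then $\phi(s)+\sigma\pi(r^1)+\sigma\pi(r^2)\ge1$. Hence $\pi(r^1+r^2)\le\pi(r^1)+\pi(r^2)$. □

**Lemma 2.3** *Let $C=\nu+\operatorname{rec}C$ be a translated cone, and let*

$$M=\{u:C-\sigma u\text{ is }S\text{-free for all }\sigma\in\mathbb Z_{\ge1}\}.\tag{2.1}$$

*Then $\pi=\psi_M$, and $C$ has unique lifting if and only if $M$ is a monoid.*

*Proof* All tight inequalities pass through $\nu$, so $\pm(\nu,1)\in K$ by Lemma 2.1. The slice of $\Pi$ at $t=0$ is $-M$. Therefore

$$\Pi=(-M\times\{0\})+\mathbb R(\nu,1)=(-M\times\{0\})+K,$$

and Lemma 2.2 gives both claims. □

Our tool for disproving unique lifting works at infinity. Let $L=\operatorname{lin}C$, and let $D$ be the *horizon cone* of $S+L$, the closed cone of all limits of $z_j/\lambda_j$ with $z_j\in S+L$ and $\lambda_j\to\infty$. Let

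$$P=\{v:\lambda v\in E\text{ for all sufficiently large }\lambda\}.$$

If $v\in P$, then $\lambda v\in\Pi$ for all large $\lambda$.

**Lemma 2.4** *If there are $v_1,v_2\in P$ and $k\in\operatorname{int}K$ with $v_1+v_2+k\in D\times\{0\}$, then $C$ has infinite gap.*

*Proof* Choose $\epsilon>0$ with $k-\epsilon(f,1)\in\operatorname{int}K$. By the definition of $D$, and since $L\times\{0\}\subseteq K$, there are $z_j\in S$ and $\lambda_j\to\infty$ with

$$(z_j,1)\in\lambda_j\big(v_1+v_2+\epsilon(f,1)\big)+K.$$

Writing $v_i=(r^i+\tau_if,\tau_i)$, this reads

$$\phi(z_j-f-\lambda_jr^1-\lambda_jr^2)\le1-\lambda_j(\tau_1+\tau_2+\epsilon).$$

Thus every lifting satisfies $\pi'(\lambda_jr^1)+\pi'(\lambda_jr^2)\ge\lambda_j(\tau_1+\tau_2+\epsilon)$. On the other hand, $\pi(\lambda_jr^i)\le\lambda_j\tau_i$ for large $j$, by Lemma 2.2. □

### 2.2 The homogeneous case: $S^h$

We write $\langle\cdot,\cdot\rangle$ for the bilinear form of $q$, and call $\xi$ *null* if $q(\xi)=0$. The functions defining our four quadratic sets have no local minimum. Hence a full-dimensional closed convex set is free for one of them exactly when the defining function is nonnegative on it. We use this fact without further mention.

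**Theorem 2.1 ([17] Theorems 1.1 and 1.2)** *Every full-dimensional maximal $S^h$-free set has the form $\{(x,y):\Gamma(\beta)^\mathsf Tx\ge\beta^\mathsf Ty\ \ \forall\,\|\beta\|=1\}$, where $\Gamma$ is a non-expansive map between the unit spheres of $\mathbb R^m$ and $\mathbb R^n$.*

Non-expansiveness means that the null vectors $(\Gamma(\beta),\beta)$ belong to the set that they define. For a cone $R$, put

$$\mu_R(u)=\inf_{r\in R}q(u+r).$$

**Lemma 2.5** *A full-dimensional closed convex cone $R$ is maximal $S^h$-free if and only if $R=\{u:\mu_R(u)>-\infty\}$. In that case $\mu_R\ge0$ on $R$. Moreover, $R$ has unique lifting, with $\pi=\phi$, both for $S^h$ and for $S^+$.*

*Proof* Let $R$ be maximal. Clearly $\mu_R\ge0$ on $R$. If $u\notin R$, Theorem 2.1 gives a null $\xi\in R$ with $\langle\xi,u\rangle<0$, and then $q(u+T\xi)\to-\infty$ as $T\to\infty$.

Conversely, $\mu_R(0)>-\infty$ implies $q\ge0$ on $R$. A larger closed convex set contains $u+R$ for some $u\notin R$, so it is not free.

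Finally, for both $S^h$ and $S^+$ the set (2.1) is $-R$, and $\psi_{-R}=\phi$. □

## 3 The general case: closed sets

In this section $S$ need not be quadratic. We assume

$$D\cap\operatorname{rec}C=L\qquad\text{and}\qquad D\ne\mathbb R^p.\tag{3.1}$$

The first condition says that, modulo $L$, the sets $S$ and $C$ have no common direction at infinity. The second excludes sets that extend in all directions, such as lattices.

**Theorem 3.1** *Assume (3.1). If $C$ is not a translated cone, then it has infinite gap. Consequently, $C$ has unique lifting if and only if it is a translated cone and the set $M$ in (2.1) is a monoid, in which case $\pi=\psi_M$.*

*Proof* After projecting along $L$, and replacing $S$ by the closure of its projection, we may assume $L=\{0\}$. Put $D_0=D\times\{0\}$, so that $D_0\cap K=\{0\}$. It follows that $D_0-K$ is closed. Let $O$ be its complement, an open cone that does not contain $0$.

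We first show that $O\subseteq P$. If $v\notin P$, then $\lambda_jv+k_j=(z_j,1)$ for some $\lambda_j\to\infty$, $k_j\in K$ and $z_j\in S$. If $k_j/\lambda_j$ were unbounded, dividing by $\|k_j\|$ would produce a unit vector of $D_0\cap K$. So it is bounded, and dividing by $\lambda_j$ gives $v\in D_0-K$.

Assume that $C$ does not have infinite gap. We claim that $O$ is convex. Otherwise there are $v_1,v_2\in O$ and $k\in K$ with $v_1+v_2+k\in D_0$. Moving a small multiple of $(f,1)$ from $v_1$ to $k$ keeps $v_1$ in $O$ and puts $k$ in $\operatorname{int}K$. This contradicts Lemma 2.4.

If $K$ contains a line, that line is spanned by some $(\nu,1)$, and $C=\nu+\operatorname{rec}C$. Suppose instead that $K$ is pointed. Then $K\setminus\{0\}\subseteq O$, because $D_0\cap K=\{0\}$.

Let $v\in\partial O$, and choose $k\in K$ with $v+k\in D_0$. If $k\neq0$, then $v+k\in\operatorname{cl}O+O\subseteq O$, which is false. Hence $\partial O\subseteq D_0$.

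The half-space $\{t>0\}$ is connected, misses $\partial O$ and contains $(f,1)\in O$, so it lies in $O$. Since $O$ is an open convex cone without the origin, $O=\{t>0\}$. Then $\partial O\subseteq D_0$ gives $D=\mathbb R^p$, a contradiction.

The last assertion follows from Lemma 2.3. □

The theorem applies whenever $S$ includes bounds on all the variables.

**Corollary 3.1** *If $S$ is compact, then $C$ has unique lifting when it is a half-space, and infinite gap otherwise.*

*Proof* Here $D=L$, so (3.1) holds and $O$ is the complement of $-K$. Unless the gap is infinite, this complement is convex, so $K$ and $C$ are half-spaces. For a half-space, $\phi$ is linear and $\pi=\phi$. □

## 4 The case of a positive constant: $S^+$

Maximal $S^+$-free sets may approach $S^+$ at infinity, so Theorem 3.1 does not cover all of them. In this section we classify them without assuming (3.1). Define

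$$C^\alpha=\{(x,y):\|y\|\le\alpha x_1+\sqrt{1-\alpha^2}\},\qquad0\le\alpha<1,$$

$$C^1=\{(x,y):x_1\ge y_1\ge-1,\ \ y_2^2+\dots+y_m^2\le2(x_1-y_1)(y_1+1)\}.$$

The set $C^0$ is a cylinder. The set $C^1$ is a cone with exactly one generator whose point of contact with $S^+$ is at infinity.

**Theorem 4.1** *Let $C$ be a full-dimensional maximal $S^+$-free set and $f\in\operatorname{int}C$. The following are equivalent.*

1. *$C$ has unique lifting.*
2. *$C$ does not have infinite gap.*
3. *In a description of $C$ by tight inequalities $a_i^\mathsf Tz\le b_i$, either all $b_i$ vanish or the vectors $(a_i,b_i)$ span a space of dimension $m+1$.*
4. *Either $C$ is a maximal $S^h$-free cone, or a linear map preserving $q$ carries $C$ to $C^\alpha$ for some $\alpha\in[0,1]$.*

*Example 4.1* Let $n=1$, $m=2$ and $C=\{|y_1|\le x_1,\ |y_2|\le1\}$. This set is maximal by [18, Theorem 5], and its four inequalities violate condition 3. The gap can be seen directly. Take $f=(1,0,0)$, $T\ge1$ and

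$$r^1=(2T,0,0),\qquad r^2=(-2T-1,1,0).$$

Lemma 2.2 gives $\pi(r^1)\le1-T$, and $\pi(r^2)\le1$ because $\phi\ge0$. However, $f+r^1+r^2\in S^+$, so every lifting has $\pi'(r^1)+\pi'(r^2)\ge1$.

### 4.1 A description of the maximal sets

Put $\hat q(z,t)=q(z)+t^2$, and use $\langle\cdot,\cdot\rangle$ also for its bilinear form. Orthogonal complements refer to this form. Let $e=(0,1)$, so that $t=\langle e,(z,t)\rangle$.

The description of $C$ in the next lemma is contained in [18, Theorems 2 and 5]. We include the short derivation.

**Lemma 4.1** *There is a set $\Lambda=\{\xi(\beta)=(\Gamma(\beta),\beta,\gamma(\beta)):\|\beta\|=1\}$ of $\hat q$-null vectors, with $\gamma\ge0$, such that*

$$\Lambda\subseteq K=\{v:\langle\xi,v\rangle\ge0\ \ \forall\xi\in\Lambda\}.$$

*Moreover, $\hat q\ge0$ on $K$. If $W=\operatorname{span}\Lambda$, then $\hat q$ is positive definite on $W^\perp=\operatorname{lin}K$, and $\dim W\ge m+1$.*

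*Proof* The closed cone generated by $C\times\{1\}$ is free for $\{\hat q\le0\}$, so it lies in a maximal free set. By Theorem 2.1, that set is given by a non-expansive map $(\Gamma,\gamma)$.

Replacing $\gamma$ by $|\gamma|$ keeps the map non-expansive and weakens the inequalities at $t=1$. The new cone contains $\Lambda$, and $\hat q\ge0$ on it by Cauchy–Schwarz. Its slice at $t=1$ is therefore $S^+$-free and contains $C$, so it equals $C$.

The inequality indexed by $\beta$ holds with equality at $\xi(\beta)/\gamma(\beta)$ if $\gamma(\beta)>0$, and at $e$ otherwise. By Lemma 2.1, the new cone is $K$.

If $l\in\operatorname{lin}K$ is null, then $\hat q(k+\sigma l)\ge0$ for all $k\in K$ and $\sigma\in\mathbb R$. Thus $l\perp K$, and so $l=0$. Hence $W^\perp$ is positive definite and $W$ has $m$ negative directions. As $W$ also contains a nonzero null vector, $\dim W\ge m+1$. □

We write $\bar v$ for the $W$-component of $v$ in $W\oplus W^\perp$.

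Call a set *round* if it is the slice at $t=1$ of a cone $J+W^\perp$, where $W$ is a subspace of signature $(1,m)$, $J$ is one of the two closed convex cones that make up $\{u\in W:\hat q(u)\ge0\}$, and $\bar e\in J\setminus\{0\}$. Its *parameter* is

$$\alpha=\sqrt{\hat q(e-\bar e)}=\sqrt{1-\hat q(\bar e)}\in[0,1].$$

The cone $J$ is self-dual in $W$. Its null vectors give tight inequalities, as in the proof above, so $K=J+W^\perp$ for a round set.

**Lemma 4.2** *The round sets with parameter $\alpha$ are the images of $C^\alpha$ under linear maps preserving $q$. If, in Lemma 4.1, $\gamma\not\equiv0$ and $\dim W=m+1$, then $C$ is round.*

*Proof* For $\alpha<1$, the set $C^\alpha$ is round with $W$ spanned by the $y$-space and $(\alpha e_1,0,\sqrt{1-\alpha^2})$. The set $C^1$ is round with $W^\perp$ spanned by $(-e_1,-e_1,1)$ and the directions $x_2,\dots,x_n$.

Now take two round sets with the same parameter. The Lorentz group is transitive on the nonzero vectors of $J$ with a given value of $\hat q$. So there is an isometry between the two spaces $W$ that matches the cones $J$ and the vectors $\bar e$. There is also one between the two spaces $W^\perp$ that matches the vectors $e-\bar e$. Their direct sum fixes $e$, and thus restricts to a map preserving $q$.

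For the second claim, $W$ has signature $(1,m)$. The full-dimensional convex cone $K\cap W$ lies in $\{\hat q\ge0\}$, hence in one of its halves $J$. Since $\Lambda\subseteq J$, self-duality gives $K\cap W\supseteq J$. Finally, $\bar e\in J$ because $e\in K$, and $\bar e\ne0$ because $\gamma\not\equiv0$. □

### 4.2 Monoid construction

For $0<\alpha<1$, unique lifting of round sets is the main theorem of [11]. We give a different proof, which also handles the endpoints. For $u\in W$, put $\ell(u)=\langle e,u\rangle$.

**Proposition 4.1** *Round sets have unique lifting. If $\alpha=0$, then $\pi=\min\{\phi,1\}$. If $\alpha>0$, then $\Pi=\operatorname{cl}G+W^\perp$, where*

$$G=\{u\in W:\ell(u)>0,\ \ \alpha^2\hat q(u)+\max\{\ell(u)-1,0\}^2>0\}.$$

*Proof* For $C^0$ we have $K=\{\|y\|\le t\}$ and $S^++L=\{\|y\|\ge1\}$. Hence $E=K\cup\{t\ge1\}$, which is a monoid, and $\pi=\min\{\phi,1\}$.

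Let $\alpha>0$. Put $\tilde q=\alpha^2\hat q+\ell^2$ on $W$, and let $\tilde b$ be its bilinear form. Define $\theta(\ell)=\ell$ for $0\le\ell\le1$ and $\theta(\ell)=\sqrt{2\ell-1}$ for $\ell\ge1$. Then

$$G=\{\ell>0,\ \tilde q>\theta(\ell)^2\}.$$

The function $\theta$ is concave with $\theta(0)=0$, hence subadditive. Also $\tilde q\le0$ on $\ker\ell$, because $\bar e\in J\setminus\{0\}$.

Let $u_1,u_2\in G$ and $\ell_i=\ell(u_i)$. From $\tilde q(u_1/\ell_1-u_2/\ell_2)\le0$ we get

$$2\tilde b(u_1,u_2)\ge\frac{\ell_2}{\ell_1}\tilde q(u_1)+\frac{\ell_1}{\ell_2}\tilde q(u_2)\ge2\sqrt{\tilde q(u_1)\tilde q(u_2)}.$$

Therefore

$$\sqrt{\tilde q(u_1+u_2)}\ge\sqrt{\tilde q(u_1)}+\sqrt{\tilde q(u_2)}>\theta(\ell_1)+\theta(\ell_2)\ge\theta(\ell_1+\ell_2),$$

and $G$ is closed under addition. In Appendix A.1 we verify that $E=\operatorname{cl}G+W^\perp$. Thus $E$ is a monoid and $\Pi=E$. □

### 4.3 Non-unique lifting

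Let $A$ be the convex cone generated by $\Lambda$. To apply Lemma 2.4 we need many elements of $P$. We obtain them by moving far along null directions of $q$.

**Lemma 4.3** *Let $a=(z_0,t_0)\in\operatorname{ri}A$ with $q(z_0)=0$, and let $\langle a,v\rangle>0$. Then $v+T(z_0,0)\in P$ for all sufficiently large $T$.*

*Proof* A nonzero element of $K\cap W$ defines a functional that is nonnegative on $A$ and not identically zero on $W$. This functional is positive at $a$. By compactness, there is $\epsilon>0$ with $\langle a,k\rangle\ge\epsilon\|\bar k\|$ for all $k\in K$.

Let $(z,t)=v+k$ with $k\in K$. Since $W^\perp$ is positive definite and $\hat q(\bar k)\ge0$,

$$q(z)+t^2\ge\hat q(\bar v+\bar k)\ge\hat q(\bar v)+2\langle\bar v,\bar k\rangle\ge-c(1+\|\bar k\|),$$

where $c$ does not depend on $k$. For all sufficiently small $|t|$ we also have

$$\langle z_0,z\rangle=\langle a,v\rangle+\langle a,k\rangle-t_0t\ge\epsilon'(1+\|\bar k\|),$$

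with $\epsilon'>0$ independent of $k$.

Thus $q(z+Tz_0)+t^2>0$ whenever $T>c/(2\epsilon')$ and $|t|$ is small. Taking $t=1/\lambda$ shows that $\lambda(v+T(z_0,0))\in E$ for all large $\lambda$. □

**Proposition 4.2** *If $\gamma\not\equiv0$ and $\dim W\ge m+2$, then $C$ has infinite gap.*

*Proof* Extend $q$ to $\mathbb R^{p+1}$ by $q(z,t)=q(z)$, and denote its bilinear form by $[\cdot,\cdot]$.

We first show that $q$ takes both signs on $A$. It is negative somewhere, since $q(\xi(\beta))=-\gamma(\beta)^2$. Suppose that $q\le0$ on $A$. As

$$q(\xi(\beta)+\xi(-\beta))=\|\Gamma(\beta)+\Gamma(-\beta)\|^2,$$

the map $\Gamma$ is odd. The projection of $A$ onto $\mathbb R^p$ is then a subspace on which $q\le0$, so its dimension is at most $m$. This gives $\dim W\le m+1$, a contradiction.

Choose two points of $\operatorname{ri}A$ at which $q$ has opposite signs. They span a plane $\Sigma$ on which $q$ has signature $(1,1)$. Let $a_1\in\operatorname{ri}A$ be a zero of $q$ on the segment between them, and take $h\in\Sigma$ with $q(h)=0$ and $[a_1,h]=1$.

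The $[\cdot,\cdot]$-complement of $\Sigma$ in $W$ has dimension at least $m$. Since $q$ has only $m$ negative directions, this complement contains some $g\ne0$ with $q(g)\ge0$. For small $\delta>0$, set

$$a_2=a_1+\delta g-\tfrac12\delta^2q(g)\,h\in\operatorname{ri}A.$$

Then $q(a_2)=0$, $[a_1,a_2]\le0$, and $a_1,a_2$ are linearly independent. Write $a_i=(z_i,t_i)$. As $z_1\ne0$ and $\delta$ is small, $z_1+z_2\neq0$.

Choose $v$ with $\langle a_1,v\rangle>0>\langle a_2,v\rangle$, and choose $d$ with $\langle z_1+z_2,d\rangle<0$. Fix a small $\epsilon>0$. By Lemma 4.3, for all large $T$ the vectors

$$v_1=v+\epsilon(d-f,-1)+T(z_1,0),\qquad v_2=-v+T(z_2,0)$$

belong to $P$. We have $v_1+v_2+\epsilon(f,1)=(z,0)$, where $z=T(z_1+z_2)+\epsilon d$, and

$$q(z)=2T^2\langle z_1,z_2\rangle+2T\epsilon\langle z_1+z_2,d\rangle+\epsilon^2q(d).$$

For large $T$ this is negative, so $z\in D$ and Lemma 2.4 applies. □

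*Proof (Theorem 4.1)* By Lemmas 2.1 and 4.1, condition 3 says that $\gamma\equiv0$ or $\dim W=m+1$, whichever tight description is used. Clearly 1 implies 2, and 2 implies 3 by Proposition 4.2.

If $\gamma\equiv0$, then $C$ is an $S^h$-free cone, and it is maximal as such because $S^+\subseteq S^h$. Together with Lemma 4.2, this shows that 3 implies 4. Finally, 4 implies 1 by Lemma 2.5 and Proposition 4.1. □

## 5 The remaining cases: $S^e$ and $S^-$

In this section we show that $S^e$ and $S^-$ are not rigid in this way. We assume that $S^-$ has at least two positive squares, and we single one out and shift it. Both sets then take the form

$$S=\{(u,w):q(u)\le\chi(w)\},\tag{5.1}$$

with $q$ nondegenerate and indefinite. Here $\chi(w)=w$ for $S^e$, and $\chi(w)=2w-w^2$ for $S^-$. Put $\bar\chi(w)=\sup_{w'\le w}\chi(w')$. This function is concave and nondecreasing, and $\bar\chi(0)=0$.

### 5.1 Monoid construction

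**Lemma 5.1** *Let $R$ be a full-dimensional maximal $S^h$-free cone. Then $C=R\times\mathbb R_{\le0}$ is maximal $S$-free for both sets (5.1), and $\pi=\psi_M$ with*

$$-M=\{(u,w):u\in R,\ \bar\chi(w)\le\mu_R(u)\}.\tag{5.2}$$

*The set $C$ has unique lifting if and only if $\mu_R$ is superadditive on $R$.*

*Proof* Clearly $C$ is $S$-free. Let $(u,w)$ belong to an $S$-free set containing $C$. That set contains $(u+R)\times\{w\}$, so $u\in R$ by Lemma 2.5. It also contains $\epsilon(u,w)$ for $0<\epsilon<1$, so $\chi(\epsilon w)\le\epsilon^2q(u)$, and hence $w\le0$. This proves maximality.

The translate $(u,w)+C$ is $S$-free exactly when $\bar\chi(w)\le\mu_R(u)$. This condition passes to multiples by $\sigma\ge1$, because $\mu_R(\sigma u)=\sigma^2\mu_R(u)$, $\mu_R\ge0$ on $R$, and $\bar\chi(\sigma w)\le\sigma\bar\chi(w)$. Thus (5.2) describes the set (2.1), and Lemma 2.3 applies.

Let $\mu_R$ be superadditive. For two points $(u_i,w_i)$ of (5.2), with $w_i^+=\max\{w_i,0\}$,

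$$\bar\chi(w_1+w_2)\le\bar\chi(w_1^+)+\bar\chi(w_2^+)\le\mu_R(u_1)+\mu_R(u_2)\le\mu_R(u_1+u_2).$$

So $M$ is a monoid.

Conversely, let $\mu_R(u_1+u_2)<\mu_R(u_1)+\mu_R(u_2)$ with $u_i\in R$. For small $\epsilon>0$, choose small $w_i\ge0$ with $\chi(w_i)=\epsilon^2\mu_R(u_i)$. Then $(\epsilon u_i,w_i)\in-M$. Their sum is not in $-M$, since

$$\chi(w_1+w_2)=\epsilon^2\big(\mu_R(u_1)+\mu_R(u_2)\big)+O(\epsilon^4).\qquad\square$$

From now on, $q(x,y)=x^\mathsf Ty$ on $\mathbb R^{N+1}\times\mathbb R^{N+1}$, with $N\ge1$. Let $B$ be the unit ball of $\mathbb R^N$, write $\hat a=(1,a)$, and let $\mathcal L=\{\rho\hat a:\rho\ge0,\ a\in B\}$ be the second-order cone.

Let $F:B\to\mathbb R^N$ be continuous and *monotone*, that is, $(F(a)-F(b))^\mathsf T(a-b)\ge0$ for all $a,b\in B$. For $x=(x_0,\bar x)$, put $g_x(a)=F(a)^\mathsf T(x_0a-\bar x)$, and define

$$R_F=\{(x,y):x\in\mathcal L,\ \ \hat a^\mathsf Ty+g_x(a)\ge0\ \ \forall a\in B\}.$$

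Up to signs, this is the cone over the epigraph of the Fitzpatrick function [15] of $F$ plus the normal cone operator of $B$.

**Theorem 5.1** *For both sets (5.1), the cone $C_F=R_F\times\mathbb R_{\le0}$ is maximal $S$-free.*

1. *If $g_{\hat b}$ is convex on $B$ for every $b\in B$, then $C_F$ has unique lifting, given by monoidal strengthening with the monoid (5.2).*
2. *Assume that, for every chord of $B$ and each of its endpoints $b$, the function $g_{\hat b}$ is strictly convex on the chord. Then the condition in 1 is also necessary for unique lifting.*

*Proof* The cone $R_F$ is full-dimensional. If $(\rho\hat a,y)\in R_F$, then $q(\rho\hat a,y)\ge-\rho g_{\rho\hat a}(a)=0$.

By monotonicity, $R_F$ contains the null vectors $(\hat a,(F(a)^\mathsf Ta,-F(a)))$ for $a\in B$. It also contains the null vectors $(0,y)$ for $y\in\mathcal L$. These vectors are the normals, with respect to $q$, of the inequalities defining $R_F$. Hence $\mu_{R_F}=-\infty$ outside $R_F$, and maximality follows from Lemmas 2.5 and 5.1.

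Let $\operatorname{vex}g$ denote the supremum of the affine minorants of $g$, and put $\delta_x=g_x-\operatorname{vex}g_x\ge0$ on $B$. Let $x\in\mathcal L$ and $(x',y')\in R_F$, and write $x+x'=\rho\hat a$. Then

$$q(x+x',y+y')=\rho(\hat a^\mathsf Ty+\hat a^\mathsf Ty').$$

For fixed $x'$, the infimum of $\hat a^\mathsf Ty'$ is $-\operatorname{vex}g_{x'}(a)$. Since $g_x(a)+g_{x'}(a)=0$, we obtain

$$\mu_{R_F}(x,y)=\inf\big\{\rho\big(\hat a^\mathsf Ty+g_x(a)+\delta_{x'}(a)\big):x'\in\mathcal L,\ x+x'=\rho\hat a\big\}.\tag{5.3}$$

Under the condition in 1, every $\delta_{x'}$ vanishes. Then $\mu_{R_F}(x,y)$ is an infimum of linear functions of $(x,y)$, indexed by $\rho\hat a\in x+\mathcal L$. For $x_1,x_2\in\mathcal L$, the index set of $x_1+x_2$ is contained in those of $x_1$ and $x_2$. Hence $\mu_{R_F}$ is superadditive, and Lemma 5.1 proves part 1.

Part 2 is proved in Appendix A.2. □

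For $F=0$ and $S^e$, the monoid is given by $-M=\{(x,y,w):x,y\in\mathcal L,\ w\le x^\mathsf Ty\}$.

Part 1 also applies to every $F$ that is sufficiently close to the identity in the $C^2$ norm. The cone determines $F$: for $a\in\operatorname{int}B$, its only null vector with $x=\hat a$ is the one displayed in the proof. The family is therefore infinite-dimensional.

### 5.2 Recognizing unique lifting

Our reduction uses the Motzkin–Straus theorem, as Nesterov [20] did for maximizing cubic forms over a ball.

**Theorem 5.2** *For each of the two sets (5.1), the following problem is coNP-hard: given $N$ and a quadratic map $F$ with rational coefficients that is monotone on $B$, decide whether $C_F$ has unique lifting.*

*Proof* Take a graph with at least one edge and clique number $\omega$, and an integer $j\ge5$. Deciding whether $\omega\le j$ is coNP-hard.

Write $a=(a',a'')$, with $a'$ indexed by the vertices and $a''$ by the edges. Let $\Theta$ be the symmetric bilinear map with $\Theta(a',a')_{ik}=a'_ia'_k$ for each edge $ik$. By the Motzkin–Straus theorem [16],

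$$\eta:=\max_{\|d'\|=1}\|\Theta(d',d')\|\qquad\text{satisfies}\qquad\eta^2=\tfrac12\left(1-\tfrac1\omega\right).$$

For a unit vector $b''$, the symmetric form $b''^\mathsf T\Theta$ has spectral norm at most $\eta$. Hence $\|\Theta(a',d')\|\le\eta\|a'\|\|d'\|$.

Choose, in polynomial time, a rational $\lambda>0$ with $2-2/j\le\lambda^2<2-2/(j+1)$. Then $\lambda>1.26>1.77\eta$. Moreover, $\lambda\ge2\eta$ if and only if $\omega\le j$. Define

$$F(a)=\lambda a+(0,\Theta(a',a')).$$

Let $d$ be a unit vector, with $c=\|d'\|$ and $s=\|d''\|$. The map $F$ is monotone on $B$, because

$$d^\mathsf TF'(a)d=\lambda+2\Theta(a',d')^\mathsf Td''\ge\lambda-\eta>0.$$

Half the second derivative of $g_{\hat b}$ at $a$ in direction $d$ is

$$H=\lambda+\Theta(d',d')^\mathsf T(a''-b'')+2\Theta(a',d')^\mathsf Td''.$$

On a chord through $b$ with direction $d$, we have $a-b=\sigma d$ with $|\sigma|\le2$. There,

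$$H\ge\lambda-\eta(2c^2s+2cs)\ge\lambda-\eta\left(\tfrac4{3\sqrt3}+1\right)>\lambda-1.77\eta>0.$$

So the assumption of Theorem 5.1, part 2, holds.

For arbitrary $a,b\in B$, Cauchy–Schwarz gives

$$H\ge\lambda-\eta\big(c^2+\sqrt{c^4+4c^2s^2}\big)\ge\lambda-\eta(2c^2+2s^2)=\lambda-2\eta.$$

Equality holds when $d=(d',0)$ attains $\eta$ and $b=-a=(0,\Theta(d',d')/\eta)$. Thus all the functions $g_{\hat b}$ are convex exactly when $\lambda\ge2\eta$. By Theorem 5.1, $C_F$ has unique lifting exactly when $\omega\le j$. □

## A Missing proofs

### A.1 Proof of Proposition 4.1: the set $E$

We show that $E=\operatorname{cl}G+W^\perp$ when $\alpha>0$. Let $\bar S$ be the projection of $S^+\times\{1\}$ onto $W$. The minimum of $\hat q(l)$ over all $l\in W^\perp$ with $\langle e,l\rangle=1-\ell(u)$ is $(1-\ell(u))^2/\alpha^2$. Hence

$$\bar S=\{u\in W:\alpha^2\hat q(u)+(1-\ell(u))^2\le0\}.$$

We have $v\in E$ if and only if $\bar v+\operatorname{int}J$ misses $\bar S$.

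The set $G$ contains $\operatorname{int}J$, misses $\bar S$ and is closed under addition. Since $E$ is closed, it follows that $\operatorname{cl}G+W^\perp\subseteq E$.

Conversely, suppose that $U=\bar v+\operatorname{int}J$ misses $\bar S$. The set $U$ is open and connected, it meets $\operatorname{int}J\subseteq G$, and $U+J\subseteq U$. It suffices to show that $U$ misses $\partial G$, for then $U\subseteq G$ and $\bar v\in\operatorname{cl}G$.

Let $u\in U\cap\partial G$. Then $\ell(u)\ge0$ and $\alpha^2\hat q(u)+\max\{\ell(u)-1,0\}^2=0$; when $\ell(u)=0$ this uses $\hat q\le0$ on $\ker\ell$. As $u\notin\bar S$, we get $\ell(u)<1$ and $\hat q(u)=0$. There are three cases.

*Case 1* $\ell(u)>0$. Then $u\in J$, so $u/\ell(u)\in u+J\subseteq U$. This point lies in $\bar S$.

*Case 2* $u=0$. Then $J\subseteq U$, and $J$ contains a null vector with $\ell=1$. This vector lies in $\bar S$.

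*Case 3* $u\ne0$ and $\ell(u)=0$. Then $\bar e$ is orthogonal to a nonzero null vector of $W$, so $\bar e$ is null. Take $u'\in U$ close to $u$ with $\ell(u')<0$. Along $u'+T\bar e\in U$, the value of $\ell$ is constant, while $\hat q$ equals $\hat q(u')+2T\ell(u')$ and tends to $-\infty$. So this ray meets $\bar S$.

Each case contradicts $U\cap\bar S=\emptyset$. □

### A.2 Proof of Theorem 5.1, part 2

We use a standard fact. If $h$ is continuous on a compact convex set, then $\operatorname{vex}h(z)$ is the minimum of $\sum_j\lambda_jh(z_j)$ over all convex combinations $z=\sum_j\lambda_jz_j$.

In particular, $\operatorname{vex}g_x=g_x$ on the unit sphere, so $\operatorname{vex}g_x\le g_x$ is upper semicontinuous there. It is lower semicontinuous on $B$ and continuous in the interior, hence continuous on $B$. Since $|\operatorname{vex}g_x-\operatorname{vex}g_{x'}|\le\max_B|g_{x-x'}|$, the function $\delta_x(a)$ is jointly continuous. It is also positively homogeneous in $x$.

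Suppose that some $g_{\hat b}$ is not convex. Since $g_{\hat b}$ depends affinely on $b$, there are a unit vector $b_2$ and a point $a_0\in\operatorname{int}B$ with $\delta_{\hat b_2}(a_0)>0$. Let $b_1$ be the other endpoint of the chord from $b_2$ through $a_0$. Write

$$\hat a_0=x_1+x_2,\qquad x_i=\tau_i\hat b_i,\qquad\tau_i>0,\qquad\tau_1+\tau_2=1.$$

For $i=1,2$, define

$$X_i=\{(a,\sigma):\sigma\ge0,\ \hat a-\sigma x_i\in\mathcal L\}=\operatorname{conv}\big((B\times\{0\})\cup\{(b_i,1/\tau_i)\}\big),$$

$$h_i(a,\sigma)=g_{x_i}(a)+\tau_i\,\delta_{\hat a-\sigma x_i}(a).$$

The point $(a_0,1)$ lies on the segment from $(b_1,1/\tau_1)$ to $(b_2,0)$. This segment is a face of $X_1$ and projects bijectively onto the chord. Every convex combination representing $(a_0,1)$ is supported on it.

We have $h_1\ge g_{x_1}$, the function $g_{x_1}$ is strictly convex on the chord, and

$$h_1(a_0,1)=g_{x_1}(a_0)+\tau_1\delta_{x_2}(a_0)>g_{x_1}(a_0).$$

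Therefore $\operatorname{vex}h_1(a_0,1)>g_{x_1}(a_0)$. In the same way, $\operatorname{vex}h_2(a_0,1)\ge g_{x_2}(a_0)$.

As $g_{x_1}(a_0)+g_{x_2}(a_0)=0$, there are affine minorants $c_i\sigma-\hat a^\mathsf Ty_i$ of $h_i$ on $X_i$ whose values at $(a_0,1)$ have positive sum. That is,

$$c_1+c_2>\hat a_0^\mathsf T(y_1+y_2).\tag{A.1}$$

Let $x'\in\mathcal L$, write $x_i+x'=\rho\hat a$, and put $\sigma=1/\rho\le1/\tau_i$. Then $(a,\sigma)\in X_i$ and $\hat a-\sigma x_i=\sigma x'$, so

$$c_i\sigma-\hat a^\mathsf Ty_i\le g_{x_i}(a)+\tau_i\sigma\,\delta_{x'}(a)\le g_{x_i}(a)+\delta_{x'}(a).$$

By (5.3), $\mu_{R_F}(x_i,y_i)\ge c_i$. In particular, $(x_i,y_i)\in R_F$ by Lemma 2.5. Finally, (A.1) gives

$$\mu_{R_F}(x_1+x_2,y_1+y_2)\le\hat a_0^\mathsf T(y_1+y_2)<\mu_{R_F}(x_1,y_1)+\mu_{R_F}(x_2,y_2).$$

By Lemma 5.1, $C_F$ does not have unique lifting. □
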